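\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fam}{\mathcal{S}}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\ex}{\mathrm{Exist}}
\newcommand{\cred}{\mathrm{Cred}}
\newcommand{\skep}{\mathrm{Skept}}
\newcommand{\uni}{\mathrm{Uni}}
\newcommand{\infs}{{\mathit{inf}\sigma}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\prd}{\operatorname{pred}}
\newcommand{\pair}{\operatorname{pair}}

\title[Local Semantics in Finitary Argumentation]{Local Semantics in Finitary Argumentation:\\ The Complexity of Infinite Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

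\begin{document}

\begin{abstract}
Andrews and San Mauro showed that, in computably finitary argumentation frameworks, reasoning about infinite extensions is arithmetical for the admissible and stable semantics, but not for the conflict-free semantics. We study this divide for all \emph{local} semantics, that is, those defined by a formula of graded modal logic.

When the input may include a computably enumerable set of constraints requiring two arguments to be accepted together or not at all, we obtain a full classification. Existence, credulous acceptance, and the complement of skeptical acceptance for infinite extensions are each trivial or complete for one of $\Pi^0_1$, $\Pi^0_2$, $\Pi^0_3$, $\Sigma^1_1$, and the case can be computed from the formula. Without such constraints no finite classification exists. Every $\Sigma^1_1$ set is arithmetically equivalent to the infinite-extension problem of some local semantics, which can be chosen to have only admissible extensions.

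Finally, without constraints, the three problems are arithmetical for every local semantics on computably finitary frameworks whose underlying graph contains no subdivision of an infinite clique. Among restrictions closed under subgraphs, this is exactly the one under which the combinatorial principle behind these bounds holds for all local semantics.
\end{abstract}

\maketitle

\section{Introduction}

In Dung's theory \cite{Dung}, a body of conflicting information is represented by an argumentation framework (AF), a directed graph of arguments and attacks. A \emph{semantics} selects the sets of arguments, called \emph{extensions}, that may be accepted together. Many semantics are in use, and the complexity of reasoning is usually worked out for one of them at a time.

For infinite AFs, the first question is whether reasoning can be approximated by finite computations at all. Arithmetical problems can be solved by finitely many nested limits of a computable function, and $\Sigma^1_1$-complete problems cannot. Andrews and San Mauro \cite{AS} asked what is gained by assuming that the AF is \emph{finitary}, so that no argument has infinitely many attackers. Their most striking results concern infinite extensions. Deciding whether there is an infinite conflict-free set remains $\Sigma^1_1$-complete. For admissible and stable sets the problem becomes arithmetical, because of a combinatorial fact that we call the \emph{infinity principle}: if infinitely many arguments each belong to some extension, then some extension is infinite. They proved this separately for the two semantics. Xu and Luo \cite{XL} have since considered the grounded and preferred semantics in the same setting.

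These results leave the divide itself unexplained. Which semantics satisfy the infinity principle? Is it the only cause of a drop in complexity? Is there anything between the low arithmetical levels and $\Sigma^1_1$-completeness?

In this paper, we address these questions for all semantics defined by a graded modal formula. The modal description of Dung's semantics is due to Grossi \cite{Grossi}, and counting modalities also cover the graded admissibility of Grossi and Modgil \cite{GM}. The answers depend on whether arguments can be declared \emph{synonymous}, so that they must be accepted together. If they can, then exactly five complexities occur, an algorithm determines which, and the infinity principle is necessary and sufficient for being arithmetical. If they cannot, then every level of the hyperarithmetical hierarchy from $\Sigma^0_6$ on occurs, even for semantics whose extensions are all admissible. We also determine the subgraph-closed classes of graphs on which, without synonyms, the infinity principle holds for all these semantics at once.

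Several earlier ideas shape our approach. Hirst and Harel \cite{HH} studied $\Sigma^1_1$-complete infinite versions of optimization problems, and Marek and Remmel \cite{MR} studied computable constraint satisfaction problems. Our classification is in the style of Schaefer \cite{Schaefer}, whose dichotomy has an infinite counterpart due to Patey \cite{Patey}. That work concerns finding some solution, rather than one with infinitely many true variables. Our main closure condition is a directed relative of the union property in Marx's weak separability \cite{Marx}. The loss of a dichotomy under a small change of setting recalls Feder and Vardi \cite{FV}.

Section \ref{sec:background} fixes notation, and Section \ref{sec:local} introduces local semantics. The results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:upper}--\ref{sec:wild}. Some verifications are deferred to the supplementary material (Section \ref{sec:supp}).

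\section{Background}\label{sec:background}

\subsection{Argumentation theoretic background}
An AF $\F$ consists of a non-empty countable set $A_\F$ and a binary relation $\att$ on it. \emph{All AFs in this paper are finitary.} A set $S\subseteq A_\F$ is \emph{conflict-free} if there is no attack between its members. It \emph{defends} $a$ if it attacks every attacker of $a$. A conflict-free set is \emph{admissible} if it defends its members, \emph{complete} if it defends exactly its members, and \emph{stable} if it attacks all other arguments. The \emph{preferred} extensions are the maximal admissible sets.

For a semantics $\sigma$, we write $\sigma(\F)$ for the set of extensions of $\F$. Following \cite{AS}, $\infs$ is the semantics that retains only the infinite ones. The problems $\ex$, $\cred$, $\skep$, and $\uni$ ask, respectively, whether there is an extension, whether a given argument is in some extension, whether it is in all extensions, and whether there is exactly one extension.

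The \emph{underlying graph} of an AF is obtained by forgetting directions and loops. We write $K_\omega$ for the countably infinite complete graph.

\subsection{Computability theoretic background}
We use standard facts from \cite{Rogers}, and follow \cite{AK} for the hyperarithmetical classes $\Sigma^0_\alpha$. The $n$th c.e.\ set is $W_n$. The set of $n$ with $W_n$ infinite is $\Pi^0_2$-complete, and the set of $n$ with $\nat\smallsetminus W_n$ infinite is $\Pi^0_3$-complete. By K\"onig's Lemma, non-emptiness of an effectively closed subset of $2^\nat$ is a $\Pi^0_1$ condition.

An AF on $\nat$ is \emph{computably finitary} if the full list of attackers of each argument can be computed. All our problems take an index of such an AF as input. As in \cite{AS}, upper bounds are understood within the valid indices, and reductions produce only valid indices. An AF built on an infinite c.e.\ set is moved to $\nat$ along an enumeration. A problem is \emph{trivial} if all its instances have the same answer.

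We will use the following well-known source of hardness (cf.\ \cite{HH,AS}).

\begin{lemma}\label{lem:graphs}
From an index of a $\Sigma^1_1$ set $X$, one can compute a sequence of computable graphs $H_n$ on $\nat$ so that $H_n$ has an infinite independent set iff $n\in X$.
\end{lemma}
\begin{proof}
Take computable trees $T_n\subseteq\nat^{<\nat}$ so that $T_n$ has a path iff $n\in X$. Join two distinct strings unless they are comparable members of $T_n$.
\end{proof}

\section{Local semantics}\label{sec:local}

\emph{Graded modal formulas} are built from letters and $\top$ by Boolean connectives and operators $\Diamond_k$, for $k\geq1$. Letters denote sets of arguments, and $\Diamond_k\theta$ holds at $a$ if $\theta$ holds at $k$ or more attackers of $a$. We write $\Diamond$ for $\Diamond_1$ and $\Box$ for $\neg\Diamond\neg$.

\begin{definition}
A semantics $\sigma$ is \emph{local} if there is a graded modal formula $\varphi(p)$ so that $S\in\sigma(\F)$ iff $\varphi$ holds at every argument of $\F$ when $p$ denotes $S$.
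\end{definition}

Table \ref{tab:examples} gives examples. From now on, $\sigma$ is local and is given by a fixed formula $\varphi$ of modal depth $d$. We say that $v$ \emph{sees} $u$ if there is a directed walk from $u$ to $v$ of length at most $d$, possibly $0$. Let $V(X)$ be the set of arguments seen by members of $X$. It is finite when $X$ is finite, and the truth of $\varphi$ at $v$ depends only on $S\cap V(\{v\})$. Note also that a set is an extension of a disjoint union of AFs iff its part in each of them is an extension.

A \emph{synonymy} is an equivalence relation $\sim$ on $A_\F$, and a set is \emph{saturated} if it is a union of $\sim$-classes. Thus a synonymy is a set of constraints $a\leftrightarrow b$, of the kind allowed in constrained AFs \cite{CDM}. A typical example is having provably equivalent conclusions, which is a c.e.\ relation.

\begin{definition}
An instance of $\ex^\sim_\infs$, $\cred^\sim_\infs$, or $\skep^\sim_\infs$ is an instance of the corresponding problem together with an index of a c.e.\ set of pairs of arguments. These pairs generate a synonymy, and only saturated extensions are counted.
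\end{definition}

The problems without the superscript are those of \cite{AS}. For $D,E\subseteq A_\F$, let
\[
\Fam(\F,\sim,D,E)=\{S\in\sigma(\F): S\text{ is saturated},\ D\subseteq S,\ S\cap E=\emptyset\}.
\]
This is a closed subset of the compact space $2^{A_\F}$. It is uniformly effectively closed when $\F$ is computably finitary, $\sim$ is c.e., and $D,E$ are finite.

The \emph{witnesses} for an instance are the members of this family, where $(D,E)$ is $(\emptyset,\emptyset)$ for $\ex$, $(\{a\},\emptyset)$ for $\cred$, and $(\emptyset,\{a\})$ for $\skep$. An instance is \emph{positive} if it has an infinite witness. So, for $\skep$, the positive instances form the complement of the problem.

\begin{definition}
A family of sets satisfies the \emph{infinity principle} if either its union is finite or it has an infinite member.
\end{definition}

\begin{remark}\label{rem:pi3}
It is $\Pi^0_1$ to say that an argument belongs to some witness, and so $\Pi^0_3$ to say that infinitely many do. Hence positivity is $\Pi^0_3$ within the instances whose witnesses satisfy the infinity principle.
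\end{remark}

The classification rests on the following configuration. It consists of two ways of enlarging an extension, of which the first does not see the second.

\begin{definition}\label{def:props}
A \emph{fork} in an AF $\G$ is a triple $(C,P,Q)$ of pairwise disjoint, possibly empty, sets of arguments so that
\begin{itemize}
\item $C$, $C\cup P$, and $C\cup Q$ are extensions;
\item $V(C)\cap(P\cup Q)=\emptyset$ and $V(P)\cap Q=\emptyset$.
\end{itemize}
With quantification over all AFs $\G$, we say that $\sigma$ is:
\begin{itemize}
\item \emph{additive}, if $C\cup P\cup Q$ is an extension for every fork;
\item \emph{detachable}, if $P\cup Q$ is an extension for every fork;
\item \emph{rigid}, if $P=\emptyset$ for every fork.
\end{itemize}
We also name five degenerate cases. We say that $\sigma$ is:
\begin{itemize}
\item \emph{null}, if every extension is empty;
\item \emph{full}, if every extension of $\G$ equals $A_\G$;
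\item \emph{permissive}, if $A_\G$ is always an extension;
\item \emph{filling}, if $A_\G$ is an extension whenever $\G$ has an extension;
\item \emph{self-dual}, if the complement of every extension is an extension.
\end{itemize}
\end{definition}

A rigid semantics is additive. The next lemma is proved in Section \ref{supp:finite}.

\begin{lemma}\label{lem:finite}
If a property in Definition \ref{def:props} fails, then it fails in a finite AF whose size is bounded by a computable function of $\varphi$. In particular, each of these properties is decidable from $\varphi$.
\end{lemma}

\section{Results}\label{sec:results}

Our first theorem classifies the problems with synonyms.

\begin{theorem}\label{thm:class}
Let $\sigma$ be a local semantics. The complexities of $\ex^\sim_\infs$, of $\cred^\sim_\infs$, and of the complement of $\skep^\sim_\infs$ are given by Table \ref{tab:class}. They can be computed from a formula defining $\sigma$. The $\Sigma^1_1$-hardness holds already for computable synonymies.
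\end{theorem}

\begin{table}[ht]
\caption{In each column, the first row whose condition holds gives the complexity. We abbreviate ``complete'' by ``c''.}\label{tab:class}
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
 & & $\ex^\sim_\infs$ & $\cred^\sim_\infs$ & co-$\skep^\sim_\infs$\\ \hline
1 & trivial & null or permissive & null or permissive & null or full\\ \hline
2 & $\Pi^0_1$-c & filling or self-dual & filling & never\\ \hline
3 & $\Pi^0_2$-c & rigid & rigid & rigid\\ \hline
4 & $\Pi^0_3$-c & additive or detachable & additive & additive or detachable\\ \hline
5 & $\Sigma^1_1$-c & otherwise & otherwise & otherwise\\ \hline
\end{tabular}
\end{table}

Table \ref{tab:examples}, verified in Section \ref{supp:examples}, places some familiar semantics in this classification.

\begin{table}[ht]
\caption{Examples. The last column gives the common complexity of the three problems of Table \ref{tab:class}. The $\ell mn$-admissible sets, for $\ell,m,n\geq1$, are those of \cite{GM}.}\label{tab:examples}
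\centering\small
\begin{tabular}{|l|l|l|}
\hline
semantics & formula & with synonyms\\ \hline
conflict-free & $p\to\Box\neg p$ & $\Sigma^1_1$-c\\ \hline
admissible & $p\to\Box(\neg p\wedge\Diamond p)$ & $\Pi^0_3$-c\\ \hline
stable & $p\leftrightarrow\Box\neg p$ & $\Pi^0_2$-c\\ \hline
complete & $(p\to\Box\neg p)\wedge(p\leftrightarrow\Box\Diamond p)$ & $\Sigma^1_1$-c\\ \hline
$\ell mn$-admissible & $p\to(\neg\Diamond_\ell p\wedge\neg\Diamond_m\neg\Diamond_n p)$ & $\Pi^0_3$-c if $m\leq\ell\leq n$, else $\Sigma^1_1$-c\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The upper bounds of Theorem \ref{thm:class} also hold without synonyms, but the lower bounds need not. For instance, without synonyms, the existence of an infinite admissible or infinite complete extension is the union of a $\Sigma^0_2$ and a $\Pi^0_2$ condition \cite[Section 7]{AS}.
\end{remark}

The remaining results involve no synonyms. We first restrict the graph instead of the semantics.

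\begin{theorem}\label{thm:graph}
$(i)$ Suppose that the underlying graph of $\F$ contains no subdivision of $K_\omega$. Then $\Fam(\F,=,D,E)$ satisfies the infinity principle for every local $\sigma$ and all $D,E$. Hence, within such AFs, $\ex_\infs$ and $\cred_\infs$ are $\Pi^0_3$, and $\skep_\infs$ is $\Sigma^0_3$.

$(ii)$ There is a local semantics $\tau$ so that every subdivision of $K_\omega$ has a subgraph with a finitary orientation whose $\tau$-extensions violate the infinity principle. If the branch vertices and connecting paths are listed computably, then $\ex_{\mathit{inf}\tau}$ is $\Sigma^1_1$-hard on the finitary orientations of its subgraphs.
\end{theorem}

Part $(i)$ covers all finitary AFs whose underlying graphs are locally finite, planar, or of bounded treewidth. With no synonyms and no restriction on the graph, the gap in Theorem \ref{thm:class} disappears.

\begin{theorem}\label{thm:wild}
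From an index of a $\Sigma^1_1$ set $X$, one can compute a formula defining a local semantics $\sigma$ so that:
\begin{enumerate}
\item[$(i)$] every $\sigma$-extension is admissible;
\item[$(ii)$] $X$ is many-one reducible to $\ex_\infs$;
\item[$(iii)$] there are a $\Pi^0_5$ condition $\mathcal A$ and a $\Sigma^0_3$ condition $\mathcal B$ with
\[
\F\in\ex_\infs\iff\mathcal A(\F)\ \vee\ (\exists n\in X)\,\mathcal B(\F,n).
\]
\end{enumerate}
In particular, each of $X$ and $\ex_\infs$ is arithmetical in the other.
\end{theorem}

\begin{corollary}
For every computable ordinal $\alpha\geq6$, there is a local $\sigma$ for which $\ex_\infs$ is $\Sigma^0_\alpha$-complete. It is undecidable, given a formula for $\sigma$, whether $\ex_\infs$ is arithmetical.
\end{corollary}
\begin{proof}
For the first claim, let $X$ be $\Sigma^0_\alpha$-complete. For the second, let $X$ be a fixed $\Sigma^1_1$-complete set if a given machine halts, and empty otherwise.
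\end{proof}

The upper bounds also pass to semantics defined by maximality. Let $\max\sigma$ select the inclusion-maximal $\sigma$-extensions. The following is proved in Section \ref{supp:examples}.

\begin{proposition}\label{prop:max}
For every local $\sigma$, $\skep_{\max\sigma}$ and $\uni_{\max\sigma}$ are $\Pi^0_2$. The problems $\ex$, $\cred$, and $\skep$ for infinite $\max\sigma$-extensions are arithmetical if $\sigma$ is additive. For every local $\sigma$, they are arithmetical within the AFs of Theorem \ref{thm:graph}$(i)$.
\end{proposition}

For the preferred semantics, this improves the $\Pi^1_1$ bound on skeptical acceptance in \cite[Theorem 4]{XL}. It is incompatible with the $\Sigma^1_2$-hardness of uniqueness stated in \cite[Theorem 6]{XL}; the AF constructed there has an argument with infinitely many attackers.

\section{Forks and upper bounds}\label{sec:upper}

We begin with a combinatorial theorem. It contains the infinity principles for admissible and stable sets from \cite[Sections 7 and 8]{AS}.

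\begin{theorem}\label{thm:principle}
Suppose that $\sigma$ is additive, or that $\sigma$ is detachable and $D=\emptyset$. Then $\Fam=\Fam(\F,\sim,D,E)$ satisfies the infinity principle.
\end{theorem}

We first record what a failure of the principle looks like.

\begin{lemma}\label{lem:petals}
Suppose that a closed family $\Fam\subseteq2^{A_\F}$ violates the infinity principle. Then there is a finite $C\in\Fam$ so that every finite set $K$ is disjoint from some \emph{petal}, that is, from some non-empty finite $P$ with $P\cap C=\emptyset$ and $C\cup P\in\Fam$.
\end{lemma}
\begin{proof}
$\Fam$ is an infinite compact family of finite sets, so it has a limit point $C\in\Fam$. Choose $S\in\Fam$ which differs from $C$ but agrees with it on $C\cup K$, and let $P=S\smallsetminus C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:principle}]
Suppose otherwise, and take $C$ from Lemma \ref{lem:petals}. Write $P_{<i}=\bigcup_{j<i}P_j$, and recursively choose a petal $P_i$ disjoint from the finite set $V(C\cup P_{<i})$. The petals $P_i$ are pairwise disjoint, saturated, and disjoint from $E$.

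Let $\sigma$ be additive. If $C\cup P_{<i}$ is an extension, then $(C,P_{<i},P_i)$ is a fork, so $C\cup P_{<i+1}$ is an extension. By induction, all these sets are in $\Fam$. Their union is infinite, and it is in $\Fam$ because $\Fam$ is closed. This is a contradiction.

Now let $\sigma$ be detachable and $D=\emptyset$. The forks $(C,\emptyset,\emptyset)$ and $(C,P_i,\emptyset)$ show that $\emptyset$ and each $P_i$ are extensions. The same induction, using the forks $(\emptyset,P_{<i},P_i)$, puts $\bigcup_iP_i$ in $\Fam$, again a contradiction.
\end{proof}

\begin{proposition}\label{prop:upper}
The upper bounds in Table \ref{tab:class} hold.
\end{proposition}
\begin{proof}
In every instance $A_\F$ is infinite and saturated, so row 1 is immediate. Row 5 holds by definition. Row 4 follows from Theorem \ref{thm:principle} and Remark \ref{rem:pi3}.

In row 2, an instance with a witness $S$ has an infinite witness. If $\sigma$ is filling, take $A_\F$. If $\sigma$ is self-dual and the problem is $\ex$, take $S$ or its complement. The existence of a witness is $\Pi^0_1$.

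For row 3, let $\sigma$ be rigid. If extensions $C$ and $S$ agree on $V(C)$, then $(C,S\smallsetminus C,\emptyset)$ is a fork, so $S=C$. Now consider the condition:
\begin{quote}
there is a finite, possibly empty, list of finite extensions $C_1,\dots,C_n$ so that every witness agrees with some $C_i$ on $V(C_i)$.
\end{quote}
If it holds, then every witness is one of the $C_i$, so all witnesses are finite. Conversely, if all witnesses are finite, then the open sets $\{S:S\cap V(C)=C\}$, for $C$ a witness, cover the witnesses. Compactness then gives such a list.

Being an extension is $\Pi^0_1$ for a given finite set. The covering requirement says that an effectively closed set is empty, which is $\Sigma^0_1$. So the condition is $\Sigma^0_2$, and positivity is $\Pi^0_2$.
\end{proof}

\section{Gluing and lower bounds}\label{sec:lower}

We now turn finite counterexamples to the properties of Definition \ref{def:props} into reductions. The idea is to place a copy of a fork on each edge of a graph. Copies can share $C$ and $P$, because these sets do not see the parts in which the copies differ.

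Let $(C,P,Q)$ be a fork in a finite AF $\G$, let $Z=A_\G\smallsetminus(C\cup P\cup Q)$, and let $H$ be a computable graph on $\nat$. An \emph{address} is the empty string $\lambda$, a string $(i)$, or a string $(i,j)$ with $i<j$ adjacent in $H$. For $v\in A_\G$ and an address $\iota$, define
\[
\iota|v=\begin{cases}
\lambda & \text{if }v\in C,\\
(i) & \text{if }v\in P\text{ and }\iota=(i,j),\\
\iota & \text{otherwise.}
\end{cases}
\]
The arguments of the AF $\G[H]$ are the pairs $[v,\iota]:=(v,\iota|v)$. The attackers of $[v,\iota]$ are the arguments $[u,\iota|v]$ for which $u\att v$ in $\G$. If $Z\neq\emptyset$, then $\G[H]$ is infinite and computably finitary, uniformly in $H$.

We give $[v,\iota]$ the following \emph{name}:
\begin{itemize}
\item $\top$, if $v\in C$;
\item the first entry of $\iota$, if $v\in P$ and this entry exists;
\item the second entry of $\iota$, if $v\in Q$ and this entry exists;
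\item $\bot$, in all other cases.
\end{itemize}
This depends only on $v$ and $\iota|v$. Arguments with the same name are declared synonymous. Since $j$ is the second entry of only finitely many addresses, \emph{every name other than $\bot$ belongs to only finitely many arguments}.

\begin{lemma}\label{lem:glue}
Let $S$ be saturated, and put $S_\iota=\{v:[v,\iota]\in S\}$. Then $S\in\sigma(\G[H])$ iff $S_\iota\in\sigma(\G)$ for every address $\iota$.
\end{lemma}
\begin{proof}
We show, by induction on subformulas $\theta$ of $\varphi$ and for all $v$ and $\iota$, that $\theta$ holds at $[v,\iota]$ under $S$ iff it holds at $v$ under $S_\iota$. Only the modal step needs proof.

Put $\kappa=\iota|v$. The map $u\mapsto[u,\kappa]$ is a bijection from the attackers of $v$ to those of $[v,\iota]$. By induction, $\Diamond_k\theta$ holds at $[v,\iota]$ under $S$ iff it holds at $v$ under $S_\kappa$. It remains to check that $S_\kappa$ and $S_\iota$ agree on every $u$ seen by $v$. As $S$ is saturated, it suffices that $[u,\kappa]$ and $[u,\iota]$ have the same name.

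If $v\in C$, then $u\in C\cup Z$, and the name does not depend on the address. If $v\in P$, then $u\notin Q$, and the name is unchanged by deleting a second entry. For all other $v$, we have $\kappa=\iota$.
\end{proof}

\begin{proposition}\label{prop:lower}
The lower bounds in Table \ref{tab:class} hold.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:finite}, we may take all counterexamples below to be finite.

\emph{Row 2.} As $\sigma$ is neither null nor permissive, there are finite AFs $\G_0,\G_1$ so that $A_{\G_0}\notin\sigma(\G_0)$ and $\G_1$ has a non-empty extension. As $\sigma$ is filling or self-dual, also $\emptyset\notin\sigma(\G_0)$. Take infinitely many disjoint copies of $\G_1$. For $\cred$, query a member of the chosen extension in the first copy. If a given machine halts, add a disjoint copy of $\G_0$ and make all its arguments synonymous. The instance is positive if the machine never halts, and has no witness otherwise.

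\emph{Preparation for rows 3--5.} Suppose that rows 1 and 2 do not apply. We regard an extension $C'$ as the fork $(C',\emptyset,\emptyset)$. A disjoint union of forks is a fork, and it refutes every property refuted by one of its parts. Let $\G$, with its fork, be the disjoint union of counterexamples to being
\begin{itemize}
\item null and full, in the case of $\skep$;
\item null and filling, in the case of $\cred$;
\item null, filling, and self-dual, in the case of $\ex$;
\end{itemize}
together with any further forks specified below. Then $C$ and $Z$ are non-empty. In $\G[H]$, query an argument named $\top$ for $\cred$, and one named $\bot$ for $\skep$. We claim:
\begin{enumerate}
\item[(a)] If $I$ is independent in $H$, then the arguments with names in $I\cup\{\top\}$ form a witness.
\item[(b)] No witness contains an argument named $\bot$.
\end{enumerate}
For (a), each $S_\iota$ is one of $C$, $C\cup P$, and $C\cup Q$, so Lemma \ref{lem:glue} applies. Claim (b) is immediate for $\skep$. For the other problems, a witness $S$ violating (b) would have $S_\lambda=A_\G$ or, in the case of $\ex$ only, $S_\lambda=A_\G\smallsetminus C$. By the choice of $\G$, this set is not an extension.

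\emph{Row 3.} Add no further forks, so that $P=Q=\emptyset$, and let $H$ have no edges. For each element of $W_n$, add to $\G[H]$ a disjoint copy of $\G$, with its copy of $C$ named $\top$ and the rest named $\bot$. The arguments named $\top$ form a witness, and by (b) it contains every other witness. It is infinite iff $W_n$ is infinite.

\emph{Row 4.} As $\sigma$ is not rigid, we can add a fork with $P\neq\emptyset$. Let $H$ have no edges. Enlarge the synonymy by merging the class named $i$ with the class named $\bot$ whenever $i\in W_n$. By (a) and (b), there is an infinite witness iff $\nat\smallsetminus W_n$ is infinite.

\emph{Row 5.} Add a fork refuting additivity; it necessarily has $P\neq\emptyset$. For $\ex$ and $\skep$, also add one refuting detachability. By (a), an infinite independent set in $H$ gives an infinite witness.

Conversely, suppose that a witness $S$ contains the classes named $i<j$, where $i$ and $j$ are adjacent. By (b), $S_{(i,j)}$ is $C\cup P\cup Q$ or, for $\ex$ and $\skep$ only, $P\cup Q$. This set is not an extension, contradicting Lemma \ref{lem:glue}. So the numbers naming members of $S$ form an independent set. By (b), this set is infinite if $S$ is. Lemma \ref{lem:graphs} now gives $\Sigma^1_1$-hardness, and the synonymy used is computable.
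\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower}, with Lemma \ref{lem:finite}, prove Theorem \ref{thm:class}.

\begin{corollary}
Each problem in Table \ref{tab:class} is arithmetical iff the witnesses of each of its instances satisfy the infinity principle.
\end{corollary}
\begin{proof}
One direction is Remark \ref{rem:pi3}. An arithmetical problem falls in one of rows 1--4. In rows 1 and 2, every instance with a non-empty witness has an infinite one. In rows 3 and 4, Theorem \ref{thm:principle} applies.
\end{proof}

\section{Excluding subdivided infinite cliques}\label{sec:graph}

We now prove Theorem \ref{thm:graph}. The last step of part $(i)$ is the standard construction of a subdivided clique from vertices that cannot be finitely separated (cf.\ \cite[Chapter 8]{Diestel}).

\begin{proof}[Proof of Theorem \ref{thm:graph}]
$(i)$ Suppose that $\Fam=\Fam(\F,=,D,E)$ violates the infinity principle. By Lemma \ref{lem:petals}, we can fix $C$ and pairwise disjoint petals $P_0,P_1,\dots$. Shrinking them, we may assume that each is an inclusion-minimal petal. Let $N(X)$ be the set of arguments that see a member of $X$, and put $N_i=N(P_i)$. As $\F$ is finitary, each argument lies in only finitely many $N_i$.

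We claim that $N_i$ induces a connected graph of finite diameter. Each $N(\{u\})$ induces a connected graph of radius at most $d$, and $P_i$ is finite. So the claim can fail only if $P_i$ splits into non-empty parts $P',P''$ with $N(P')\cap N(P'')=\emptyset$. In that case, on the set seen by any one argument, $C\cup P'$ agrees with $C$ or with $C\cup P_i$. Thus $P'$ is a petal, contradicting minimality.

Similarly, if infinitely many $N_i$ were pairwise disjoint, then the union of $C$ and the corresponding petals would be an infinite member of $\Fam$. By Ramsey's theorem, we may therefore assume that the $N_i$ pairwise intersect.

Let $Y$ be a finite set of arguments. All but finitely many $N_j$ avoid $Y$, and those that do lie in one component $\beta(Y)$ of the underlying graph with $Y$ deleted. Call $h$ a \emph{hub} if $h\in\beta(Y)$ for every finite $Y$ not containing $h$.

We show that each $N_i$ contains a hub. Take a rooted spanning tree of $N_i$ of finite height. Choose a vertex $h$ of greatest depth whose subtree meets infinitely many $N_j$; the root has this property. Let $Y$ be finite with $h\notin Y$. Only finitely many subtrees of children of $h$ meet $Y$, and each of them meets only finitely many $N_j$. Hence some $N_j$ meets the subtree of $h$ while avoiding both $Y$ and those subtrees. A path in the tree joins $h$ to $N_j$ outside $Y$, so $h\in\beta(Y)$.

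It follows that there are infinitely many hubs. Any two of them are joined by a path avoiding any given finite set of other vertices. Now repeatedly choose a hub not used so far, and join it in turn to each previously chosen hub by a path avoiding all other used vertices. This builds a subdivision of $K_\omega$, a contradiction. The complexity bounds follow from Remark \ref{rem:pi3}.

$(ii)$ Let $o$ be the formula $\Diamond_1\top\wedge\neg\Diamond_2\top$, and define $\tau$ by
\[
\bigl(p\to\Box(p\leftrightarrow o)\bigr)\wedge\bigl(\neg p\to\Box(o\to\neg p)\bigr).
\]
This imposes the following on each attack $u\att v$. If $u$ has exactly one attacker, then $u\in S$ iff $v\in S$. Otherwise, $u$ and $v$ are not both in $S$.

Let $b_0,b_1,\dots$ be the branch vertices of the subdivision. Let $H$ be a graph on $\nat$ in which $0$ and $1$ are not adjacent to each other, but are adjacent to all other vertices. For each edge $i<j$ of $H$, direct the path from $b_i$ to $b_j$, and discard the remaining paths. The resulting AF is finitary. Its arguments with exactly one attacker are precisely the interior vertices of the paths.

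Let $B_j$ be the finite set consisting of $b_j$ and the interior vertices of the paths directed into it. The $\tau$-extensions are exactly the sets $\bigcup_{j\in I}B_j$ with $I$ independent in $H$. If $H$ is complete on $\{2,3,\dots\}$, then the infinity principle fails. Placing the graphs of Lemma \ref{lem:graphs} on $\{2,3,\dots\}$ gives the hardness.
\end{proof}

\section{Intermediate complexities}\label{sec:wild}

We turn to Theorem \ref{thm:wild}. The intended AFs describe a computation that enumerates the edges of a graph. The difficulty is the upper bound, which must cover unintended AFs as well, although a modal formula cannot say that two walks end at the same argument. We let the extension single out one argument and so expose a failed equality, much as a nominal does in hybrid logic \cite{BS}. Any defect that could matter will then produce an infinite extension.

\subsection{Diagrams}
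Fix $X$, and take $(H_n)$ from Lemma \ref{lem:graphs}. For $\xi\in2^\nat$, let $H^\xi=H_n$ if the first $1$ of $\xi$ is at position $n$. If $\xi$ has no $1$, let $H^\xi$ have no edges.

We use a deterministic machine $M$ with $k\geq2$ counters, initially $0$, and an oracle $\xi$. Each line of its program increments a counter, decrements a counter, branches on whether a counter is $0$, branches on the bit of $\xi$ indexed by a counter, or \emph{emits} the unordered pair of values of the first two counters. By the universality of counter machines \cite{Minsky}, we can effectively choose $M$ so that, for every $\xi$:
\begin{itemize}
\item it runs forever and never decrements a counter with value $0$;
\item the values of its first counter are unbounded;
\item the pairs it emits are exactly the edges of $H^\xi$.
\end{itemize}

\begin{definition}
A \emph{diagram} has two disjoint sorts, \emph{numbers} and \emph{steps}.
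\begin{itemize}
\item A number $x$ carries a bit, may be marked \emph{zero}, and has associated numbers $\suc(x)$ and $\prd(x)$.
\item A step $t$ carries a line of the program and may be marked \emph{initial}. It has associated steps $r(t)$ and $s(t)$, numbers $c_1(t),\dots,c_k(t)$, and a two-element set of numbers $\pair(t)$.
\end{itemize}
We require that $\suc(x)$ is never marked zero and $s(t)$ is never initial. An initial step $t$ carries the first line, and $c_1(t)$ is marked zero. Any other step $t$ carries the line to which $M$ passes from the line of $r(t)$, where tests are answered by the marks and bits of the numbers $c_i(r(t))$.
\end{definition}

We think of $r(t)$ and $s(t)$ as the previous and next steps. The following \emph{equations at $t$} are intended, but not required, to hold:
\begin{itemize}
\item $c_i(t)=c_1(t)$ for all $i$, if $t$ is initial;
\item if $t$ is not initial, then $c_i(t)$ equals $\suc(c_i(r(t)))$, $\prd(c_i(r(t)))$, or $c_i(r(t))$, according as the line of $r(t)$ increments, decrements, or preserves counter $i$;
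\item $\prd(\suc(c_i(t)))=c_i(t)$ for all $i$;
\item $\pair(t)=\{c_1(t),c_2(t)\}$, if the line of $t$ emits.
\end{itemize}
Regard each side of an equation as a set of one or two numbers. A step is \emph{faulty} if one of its equations fails. A set $S$ \emph{exposes} $t$ if $S$ meets exactly one side of some equation at $t$. Only faulty steps can be exposed, and every faulty step is exposed by a singleton.

\begin{definition}
A set $S$ of numbers and steps is \emph{legal} if $\pair(t)\not\subseteq S$ for every step $t$ whose line emits, and every step $t\in S$ satisfies at least one of the following:
\begin{enumerate}
\item[(L1)] $t$ is not initial and $r(t)\in S$;
\item[(L2)] $r(s(t))\notin S$;
\item[(L3)] $S$ exposes $t$.
\end{enumerate}
\end{definition}

The next lemma is a coding argument, given in Section \ref{supp:coding}. A \emph{leaf} is an unattacked argument.

\begin{lemma}\label{lem:coding}
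From $M$ one can compute a formula for a local semantics $\sigma$, all of whose extensions are admissible, and a $\Pi^0_1$ property of AFs, called being \emph{well-formed}, so that:
\begin{enumerate}
\item[$(i)$] An AF that is not well-formed has no extension.
\item[$(ii)$] A well-formed AF codes a diagram on some of its non-leaf arguments, uniformly computably. Its extensions are the unions of the set of all leaves with a legal set.
\item[$(iii)$] Every infinite computable diagram is coded, uniformly, by a well-formed computably finitary AF with finitely many leaves.
\end{enumerate}
\end{lemma}

\subsection{Infinite legal sets}
A non-initial step $t$ is a \emph{child} of $r(t)$. The \emph{descendants} of a step are the steps reached from it by a chain of children, including the step itself. A step is \emph{rooted} if it descends from an initial step. The rooted steps form a forest whose roots are the initial steps. A step $t$ is \emph{stuck} if $r(s(t))\neq t$. If $t$ is not stuck, then $s(t)$ is a child of $t$.

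\begin{lemma}\label{lem:escape}
A diagram has an infinite legal set in each of the following cases:
\begin{enumerate}
\item[(E1)] infinitely many steps are not rooted;
\item[(E2)] infinitely many steps are stuck;
\item[(E3)] some faulty step has infinitely many descendants;
\item[(E4)] for some stuck step $t$, infinitely many steps are reached from $t$ by chains of children that avoid $r(s(t))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each set below contains at most one number, so the condition on pairs holds.

For (E1), take all steps that are not rooted. Each satisfies (L1).

For (E2), form a graph on the stuck steps by joining $t$ to $r(s(t))$ when both are stuck. Any four vertices span at most four edges, so there is no clique of size four. Ramsey's theorem gives an infinite independent set, and its members satisfy (L2).

For (E3), take the descendants of the faulty step together with one number exposing it. That step satisfies (L3), and the others satisfy (L1).

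For (E4), take all the steps so reached. Then $t$ satisfies (L2), and the others satisfy (L1).
\end{proof}

Call a step \emph{live} if it is rooted and has infinitely many descendants. A \emph{base} is a number $z=c_1(t)$ with $t$ live and initial. For a base $z$, put $z_v=\suc^v(z)$, and let $\xi_z(v)$ be the bit of $z_v$. A number is \emph{stray} if it is not of the form $z_v$ for any base $z$.

\begin{lemma}\label{lem:normal}
Suppose that none of \emph{(E1)--(E4)} holds. Then the diagram has an infinite legal set iff one of the following holds:
\begin{enumerate}
\item[(E5)] there are infinitely many bases, or infinitely many stray numbers, or a base $z$ for which $\xi_z$ has no $1$;
\item[(E6)] for some base $z$, the position of the first $1$ of $\xi_z$ belongs to $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{All but finitely many steps are live.} Only finitely many steps are not rooted. A rooted step that is not live has a childless descendant, which is rooted and stuck. There are finitely many such stuck steps, and each has finitely many ancestors.

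\emph{Every legal set $S$ contains only finitely many steps.} It suffices to count its live steps. Start at a live $t\in S$, and pass to the parent as long as (L1) holds. We stop at a live step $t_0\in S$ satisfying (L2) or (L3). As (E3) fails, live steps are not faulty, so (L2) holds. Thus $t_0$ is stuck, and the chain from $t_0$ to $t$ avoids $r(s(t_0))$, because it lies in $S$. As (E2) and (E4) fail, there are only finitely many such $t$.

Let $\Gamma$ be the graph on the numbers whose edges are the sets $\pair(t)$, for steps $t$ whose line emits. By the last paragraph, there is an infinite legal set iff $\Gamma$ has an infinite independent set.

\emph{Live steps follow $M$.} Let $t_0$ be live and initial, and let $z=c_1(t_0)$. We claim that each live descendant $t$ of $t_0$ at depth $m$ represents the configuration of $M$ at time $m$ with oracle $\xi_z$. This means that $t$ carries the right line, and that $c_i(t)=z_v$ when counter $i$ has value $v$.

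We use induction on $m$. The step $t$ and its ancestors are live, so all their equations hold. This settles the initial step, the increments, and the unchanged counters. Tests are answered correctly, since $z_v$ carries the bit $\xi_z(v)$ and is marked zero iff $v=0$. Finally, a counter decremented from $v+1$ had value $v$ at an earlier time. The equations at the corresponding ancestor give $\prd(z_{v+1})=z_v$, as required.

\emph{The shape of $\Gamma$.} A live step has infinitely many descendants, almost all of them live, so it has a live child. Hence $t_0$ has live descendants at every depth. The first counter takes every value, so $\prd(z_{v+1})=z_v$ for all $v$.

Suppose that $z_v=z'_w$, where $z,z'$ are bases and $v\leq w$. Applying $\prd$ to both sides $v$ times gives $z=z'_{w-v}$. As $z$ is marked zero, $v=w$ and $z=z'$. So the sequences $(z_v)_{v\in\nat}$ have no repetitions and are disjoint for distinct bases.

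Consequently, apart from finitely many edges due to steps that are not live, $\Gamma$ is the disjoint union of a copy of $H^{\xi_z}$ for each base $z$ and an isolated vertex for each stray number. Finitely many edges do not affect the existence of an infinite independent set. This disjoint union has one iff (E5) or (E6) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wild}]
Take $\sigma$ from Lemma \ref{lem:coding}, which gives $(i)$.

For $(ii)$, given $n$, let $\xi$ have its only $1$ at position $n$. Form the diagram of the actual run of $M$ with oracle $\xi$. Its numbers and steps are two copies of $\nat$ with the usual successor and predecessor, where $0$ is its own predecessor. At steps that do not emit, put $\pair(t)=\{0,1\}$. No step is stuck or faulty. A legal set thus contains no step, since its least step would fail (L1)--(L3). So the legal sets are the independent sets of $H_n$. The AF given by Lemma \ref{lem:coding}$(iii)$ has an infinite extension iff $n\in X$.

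For $(iii)$, let $\mathcal A(\F)$ say that $\F$ is well-formed, and either it has infinitely many leaves or its diagram satisfies one of (E1)--(E5). Let $\mathcal B(\F,n)$ say that $\F$ is well-formed and has a base $z$ for which the first $1$ of $\xi_z$ is at position $n$. The required equivalence follows from Lemmas \ref{lem:coding}, \ref{lem:escape}, and \ref{lem:normal}.

Being stuck or faulty is decidable, being a descendant is $\Sigma^0_1$, being live is $\Pi^0_2$, being a base is $\Sigma^0_3$, and being stray is $\Pi^0_3$. Hence $\mathcal A$ is $\Pi^0_5$ and $\mathcal B$ is $\Sigma^0_3$.
\end{proof}

\section{Conclusions}

For local semantics with synonyms, the divide found by Andrews and San Mauro is a general law. Either the infinity principle holds and reasoning about infinite extensions stays within the third arithmetical level, or finite counterexamples to a few closure properties make it as hard as possible. Without synonyms, the same closure properties still guarantee an arithmetical bound, and so does the absence of a subdivided infinite clique. Admissibility of the extensions does not: Theorem \ref{thm:wild} realizes every $\Sigma^1_1$ set, up to arithmetical equivalence, by a local semantics with only admissible extensions.

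We have not classified the uniqueness problem for infinite extensions. We also leave open whether Theorem \ref{thm:class} has an analogue for labelling semantics in which the labels are not locally determined by the accepted set.

\section{Supplementary Material}\label{sec:supp}

\subsection{Details for Section \ref{sec:local}}\label{supp:finite}

\begin{proof}[Proof of Lemma \ref{lem:finite}]
Each property has the form ``if $\psi$ holds everywhere, then $\chi$ holds everywhere'', for graded modal formulas $\psi,\chi$ computable from $\varphi$. For the properties of forks, $\psi$ is the conjunction of $\varphi(c)$, $\varphi(c\vee p)$, $\varphi(c\vee q)$, and
\[
\bigwedge_{0\leq j\leq d}\Bigl(\bigl(c\to\Box^j\neg(p\vee q)\bigr)\wedge\bigl(p\to\Box^j\neg q\bigr)\Bigr).
\]
The formula $\chi$ is $\varphi(c\vee p\vee q)$, $\varphi(p\vee q)$, or $\neg p$. For null, full, filling, and self-dual, $\psi$ is $\varphi(c)$, and $\chi$ is $\neg c$, $c$, $\varphi(\top)$, and $\varphi(\neg c)$, respectively. For permissive, $\psi$ is $\top$ and $\chi$ is $\varphi(\top)$.

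We apply the standard filtration with multiplicities. Take a counterexample, and let $k\geq1$ bound the subscripts in $\psi$ and $\chi$. The \emph{type} of an argument is the set of subformulas of $\psi$ and $\chi$ true at it. For each realized type $t$, fix an argument $v_t$ of that type. Let $n(t,u)$ be the number of attackers of $v_t$ of type $u$.

Form an AF on the pairs $(t,i)$ with $t$ realized and $0\leq i<k$. Put $(u,j)\att(t,i)$ iff $j<n(t,u)$, and let a letter hold at $(t,i)$ iff it belongs to $t$. For $m\leq k$ and any set $U$ of types,
\[
\sum_{u\in U}\min(k,n(t,u))\geq m\iff\sum_{u\in U}n(t,u)\geq m.
\]
By induction on subformulas, $(t,i)$ has type $t$. So this AF is a counterexample. It has at most $k2^N$ arguments, where $N$ is the number of subformulas.
\end{proof}

\subsection{Details for Section \ref{sec:results}}\label{supp:examples}

\begin{proof}[Verification of Table \ref{tab:examples}]
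None of these semantics has any of the five degenerate properties. For the first four semantics, this is seen in the AF $a\att b$. For the last, use $\ell$ unattacked arguments attacking one further argument.

The stable semantics is rigid, as no stable set properly contains another. The other semantics are not rigid. For admissibility and its graded versions, an isolated argument $a$ gives the fork $(\emptyset,\{a\},\emptyset)$. For the rest, the forks below serve.

For the conflict-free semantics, take $a\att b$. For the complete semantics, let $a,a'$ attack each other, let $b,b'$ attack each other, and let $a'$ and $b'$ attack $x$. In both cases $(\emptyset,\{a\},\{b\})$ is a fork and $\{a,b\}$ is not an extension. So these semantics are neither additive nor detachable.

Consider $\ell mn$-admissibility with $m\leq\ell\leq n$, which includes ordinary admissibility. We show that it is additive. Let $(C,P,Q)$ be a fork and $S=C\cup P\cup Q$. The defense condition $\neg\Diamond_m\neg\Diamond_np$ is monotone in $p$, so it holds at all members of $S$. Members of $C\cup P$ have no attacker in $Q$, and hence fewer than $\ell$ attackers in $S$.

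It follows that every $u\in S$ has fewer than $\ell\leq n$ attackers in $C\cup Q$: we have just seen this for $u\in C\cup P$, and for $u\in Q$ it holds because $C\cup Q$ is an extension. The defense condition for $C\cup Q$ therefore allows each $v\in Q$ fewer than $m\leq\ell$ attackers in $S$. Thus $S$ is an extension.

For the remaining parameters, let $Q=\{b\}$, and let $P$ consist of $\ell$ attackers of $b$. If $m>\ell$, take $C=\emptyset$. Otherwise $n<\ell$, and we let $C$ consist of $n$ arguments, each attacking all of $C\cup P$, itself included. There are no other attacks. In both cases $(C,P,Q)$ is a fork, and no extension contains $P\cup Q$. So the semantics is neither additive nor detachable.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
As $\sigma(\F)$ is closed, it is closed under unions of non-empty chains. So every extension lies in a maximal one. Hence $\ex$ and $\cred$ are the same for $\sigma$ and $\max\sigma$, and likewise for their infinite versions.

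Call a finite set \emph{consistent} if it is contained in an extension. This is a $\Pi^0_1$ condition. We claim that some maximal extension omits $a$ iff there is a consistent finite $K$ with $K\cup\{a\}$ inconsistent. Given such a $K$, any maximal extension containing it omits $a$. Conversely, if a maximal extension $S$ omits $a$, then no extension contains $S\cup\{a\}$, and compactness gives a suitable $K\subseteq S$.

Thus $\skep_{\max\sigma}$ is $\Pi^0_2$. So is $\uni_{\max\sigma}$, which says that an extension exists and that every credulously accepted argument is skeptically accepted.

By the same argument, some infinite maximal extension omits $a$ iff some finite $K$ lies in an infinite extension while $K\cup\{a\}$ is inconsistent. Under either hypothesis of the proposition, $\Fam(\F,=,K,\emptyset)$ satisfies the infinity principle, by Theorem \ref{thm:principle} or Theorem \ref{thm:graph}. So this condition is $\Sigma^0_4$.
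\end{proof}

\end{document}
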